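# The lowest synergy factor under neighbor-dependent inertia: public goods games on large square lattices under weak selection

Claude

*Autonomous unpublished manuscript*

## Abstract

On a large square lattice under weak selection, the public goods game with uniform inertia has a critical synergy factor between $G/2$ and $G$, where $G$ is the group size. We determine how far this threshold can fall when all agents still follow the same rule, but their inertia, which may be negative, depends on the relative position of the neighbor to be copied. Groups are growing copies of a fixed centrally symmetric convex shape, and the population size tends to infinity before the group size. Under pairwise comparison, the lowest threshold is logarithmic in $G$, and we find the sharp constant. For square groups the threshold is $(0.534\ldots+o(1))\ln G$. Under imitation updating, the lowest threshold is of order $\sqrt G$. No translation-invariant, memoryless copying rule that depends only on the payoffs in the focal group, smoothly and monotonically, can remove the logarithm. For square groups, the optimum over this whole class is $(0.277\ldots+o(1))\ln G$.

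## 1. Introduction

Spatial structure affects cooperators in two opposite ways. Local copying surrounds them with other cooperators, but it also makes them compete with the agents they help. The two effects can cancel exactly [1], and cooperation fares better when competition takes place on a larger scale than helping [2,3]. On a graph, the updating rule sets this balance. Under weak selection, its consequences can be calculated for two-player games [4,5] and for public goods games [6,7].

Wang and Szolnoki [8] added an inertia parameter $\tau$, which measures the reluctance of an agent to copy a neighbor. They calculated the critical synergy factor $r^\star$ on transitive graphs. Under imitation updating, $r^\star$ moves from the death-birth value to the birth-death value as $\tau$ runs from $-\infty$ to $+\infty$. Under pairwise comparison, it does not depend on $\tau$. On a large lattice all these values lie between $G/2$ and $G$. Thus uniform inertia gains at most a factor of two over the point $r=G$ at which a contribution pays for itself.

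Related work varies the network or the agents. Wang and Su [7] obtained bounded thresholds on stars and joined stars, where most groups have two members. For the donation game, the weight of personal information has been studied both as a common parameter [9] and as an individual trait [10], and directed networks were studied in Ref. [11]. Imitation biased toward successful groups was studied in Ref. [12]. To our knowledge, the lowest threshold that identical agents can reach on a lattice with large groups has not been determined for the rules considered below.

We keep the lattice, the game and both updating rules of Ref. [8], and let the inertia depend on the displacement of the neighbor being copied. In the large population limit, this lowers the optimal threshold to order $\ln G$ under pairwise comparison and to order $\sqrt G$ under imitation. We prove matching lower bounds. The logarithmic bound has a sharp constant, and it extends, with a second sharp constant, to all monotone rules in the sense of Section 2.

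Two ingredients are classical: the Fourier calculation of selection on homogeneous lattices [13,14], and the idea of separating the scales of assortment and competition [2,3]. Our contribution is the solution of the optimization problems. The main step is a dilation inequality that holds uniformly over all neutral copying laws (Lemma 2).

## 2. Model

Agents occupy an $L\times L$ square lattice with periodic boundaries, so $N=L^2$. Fix a compact convex set $\mathcal B=-\mathcal B\subset\mathbb R^2$ with nonempty interior, and put

$$
\Omega=R\mathcal B\cap\mathbb Z^2,\qquad G=|\Omega|,\qquad k=G-1 .
$$

We assume that $\Omega$ contains the unit vectors $e_1,e_2$ and that $L$ is large compared with $R$. The group centered on agent $i$ is $i+\Omega$. *Square groups* correspond to $\mathcal B=[-1,1]^2$ and integer $R$, so that $G=(2R+1)^2$. In general, $G$ is of order $R^2$.

Agent $i$ cooperates ($s_i=1$) or defects ($s_i=0$). With unit contribution, its average payoff is

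$$
\pi_i=\frac1G\sum_{g\in i+\Omega}\Bigl(\frac rG\sum_{j\in g+\Omega}s_j-s_i\Bigr). \tag{1}
$$

In an elementary step, a uniformly chosen agent $i$ adopts the strategy of $i+v$, $v\in\Omega$, with probability $W_v(y)$. Here $y_u=\delta\pi_{i+u}$ for $u\in\Omega$, and $\delta$ is the selection strength. The choice $v=0$ means keeping the current strategy.

An *inertia profile* assigns a real number $\tau_v$ to each $v\in\Omega\setminus\{0\}$, and we set $\tau_0=0$. All agents share the profile. Pairwise comparison (PC) is the rule

$$
W_v=\frac1k\,\frac1{1+\exp(\tau_v+y_0-y_v)}\quad(v\ne0),\qquad W_0=1-\sum_{v\neq0}W_v, \tag{2}
$$

and imitation (IM) is the rule

$$
W_v=\frac{\exp(y_v-\tau_v)}{\sum_{u\in\Omega}\exp(y_u-\tau_u)}. \tag{3}
$$

If $\tau_v=\tau$ for all $v\ne0$, these are the two rules of Ref. [8].

More generally, let $W_v:\mathbb R^\Omega\to[0,1]$ be continuously differentiable functions with sum 1, and write

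$$
p_v=W_v(0),\qquad J_{vu}=\frac{\partial W_v}{\partial y_u}(0).
$$

We call $W$ a *monotone rule* if it satisfies two conditions:

1. The vectors $v$ with $p_v>0$ generate the group $\mathbb Z^2$.
2. $J_{vu}\le0$ whenever $u\ne v$, with strict inequality for at least one such pair.

The first condition ensures fixation. The second says that, to first order, raising one agent's payoff does not make a different agent more likely to be copied. Rules (2) and (3) are monotone for every profile.

Let $\rho_C$ be the fixation probability of a single cooperator. Cooperation is favored under weak selection if $\rho_C>1/N$ for all sufficiently small $\delta>0$.

## 3. Theoretical analysis

Write $\mathbb T=[-\pi,\pi]^2$, let $\langle\cdot\rangle$ be the average over $\mathbb T$, and put

$$
f_v(\theta)=1-\cos(v\cdot\theta).
$$

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\mathcal B$.

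### 3.1. Payoff calculation

Define the real functions

$$
m(\theta)=\frac1G\sum_{v\in\Omega}\mathrm e^{\mathrm i v\cdot\theta},\qquad
\mu(\xi)=\frac1{|\mathcal B|}\int_{\mathcal B}\mathrm e^{\mathrm i x\cdot\xi}\,dx .
$$

Let $\hat s(\theta)=\sum_j s_j\mathrm e^{-\mathrm i j\cdot\theta}$, where $\theta$ runs over the $N$ frequencies of the periodic lattice. Equation (1) averages twice over $\Omega$, so

$$
\hat\pi(\theta)=\bigl(r\,m(\theta)^2-1\bigr)\hat s(\theta). \tag{4}
$$

Parseval's identity gives $\langle m^2\rangle=1/G$. For nonzero $\theta\in\mathbb T$ and $\xi\in\mathbb R^2$, we also have

$$
|m(\theta)|\le\frac C{R|\theta|},\qquad
|\mu(\xi)|\le\frac C{|\xi|},\qquad
|m(\xi/R)-\mu(\xi)|\le\frac{C(1+|\xi|)}R . \tag{5}
$$

For the first bound, note that $\Omega$ has $O(R)$ rows. Each row is an interval, whose exponential sum has modulus at most $\pi/|\theta_1|$. The same argument applies to columns and $\theta_2$. The second bound follows in the same way, with integrals in place of sums. For the third, place a square cell of side $1/R$ around each point of $\Omega/R$. The union of the cells differs from $\mathcal B$ by an area $O(1/R)$, and the exponential varies by $O(|\xi|/R)$ on each cell.

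### 3.2. Updating strategies

A monotone rule enters the calculation through two nonnegative functions,

$$
a=\sum_vp_vf_v,\qquad \psi=\sum_{u\ne v}|J_{vu}|\,f_{v-u}, \tag{6}
$$

where the second sum is over ordered pairs. The function $a$ describes neutral copying, and $\psi$ describes which agents compete. We write $\omega=\psi/a$. The next calculation is standard [13,14], and we include it to cover rules without symmetry.

**Lemma 1.** *For a monotone rule and fixed $L$ and $r$,*

$$
N\rho_C=1+\frac\delta2\sum_{\theta\ne0}\omega(\theta)\bigl(r\,m(\theta)^2-1\bigr)+o(\delta). \tag{7}
$$

*Proof.* At $\delta=0$, the expected one-step change in the number of cooperators vanishes in every state. Since $\sum_vJ_{vu}=0$, we have $\sum_{v,u}J_{vu}\cos((v-u)\cdot\theta)=\psi(\theta)$. By Eq. (4) and Parseval's identity, the first-order term of the expected change is

$$
\frac\delta N\sum_i\sum_{v,u}J_{vu}s_{i+v}\pi_{i+u}
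=\frac\delta{N^2}\sum_{\theta\ne0}\psi(\theta)\bigl(rm(\theta)^2-1\bigr)|\hat s(\theta)|^2. \tag{8}
$$

Summing the expected changes over all steps gives $N\rho_C-1$. By condition 1, all mixed states are transient near $\delta=0$, and their expected numbers of visits are continuous in $\delta$. Up to $o(\delta)$, we may therefore sum Eq. (8) along the neutral process.

For that process, let $d_t(x)=\frac12\mathbb E\sum_i(s_i-s_{i+x})^2$ at step $t$. For $x\ne0$ we have $d_0(x)=1$ and

$$
d_{t+1}(x)-d_t(x)=\frac1N\sum_vp_v\bigl[d_t(x+v)+d_t(x-v)-2d_t(x)\bigr].
$$

Hence $\eta=\sum_{t\ge0}d_t$ satisfies

$$
\sum_vp_v\bigl[\eta(x+v)+\eta(x-v)-2\eta(x)\bigr]=N^2\mathbf 1_{x=0}-N .
$$

The value at $x=0$ follows because the left side sums to zero over $x$. For $\theta\ne0$, the Fourier transform gives $-2a(\theta)\hat\eta(\theta)=N^2$. Since $\hat d_t(\theta)=-\mathbb E|\hat s_t(\theta)|^2$, we obtain

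$$
\sum_{t\ge0}\mathbb E|\hat s_t(\theta)|^2=\frac{N^2}{2a(\theta)}.
$$

Substitution in Eq. (8) proves the lemma. ∎

### 3.3. The lowest critical synergy factor

By condition 1, $a$ vanishes on $\mathbb T$ only at the origin, where its Hessian is positive definite. Thus $\omega$ is bounded, and it is continuous away from the origin. For a fixed rule, the threshold determined by Eq. (7) therefore converges as $L\to\infty$ to

$$
r^\star=\frac{\langle\omega\rangle}{\langle\omega m^2\rangle}. \tag{9}
$$

The denominator is positive because $\psi m^2$ is a nonzero, nonnegative trigonometric polynomial. On all sufficiently large lattices, cooperation is favored if $r>r^\star$ and is not favored if $r<r^\star$.

Let $r_{\rm PC}$ and $r_{\rm IM}$ be the infima of the large-population threshold (9) over all inertia profiles in rules (2) and (3). Let $r_{\rm mon}$ be its infimum over all monotone rules. For $\nu\ne0$ and $j=1,2$, define

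$$
\Phi(b,\nu)=\int_0^\infty\bigl(1-\cos(s\,b\cdot\nu)\bigr)\mu(s\nu)^2\,\frac{ds}s,\qquad
\Phi_j=\max_{b\in j\mathcal B,\ |\nu|=1}\Phi(b,\nu). \tag{10}
$$

The function $\Phi$ is unchanged when $\nu$ is multiplied by a nonzero number. It is continuous by Eq. (5) and dominated convergence. The maxima therefore exist, and they are positive.

**Theorem 1.** *For fixed $\mathcal B$, as $R\to\infty$,*

$$
r_{\rm PC}=(1+o(1))\frac{\ln G}{2\Phi_1},\qquad
r_{\rm mon}=(1+o(1))\frac{\ln G}{2\Phi_2}.
$$

*The first formula still holds if profiles are required to satisfy $\tau_v=\tau_{-v}$ and $|\tau_v|\le6\ln G$. For square groups,*

$$
\frac1{2\Phi_1}=\frac4{27\ln3-32\ln2}=0.534\ldots,\qquad
\frac1{2\Phi_2}=\frac1{48\ln2-27\ln3}=0.277\ldots
$$

**Theorem 2.** *For fixed $\mathcal B$, as $R\to\infty$, we have $r_{\rm IM}=\Theta(\sqrt G)$. For square groups,*

$$
\Bigl(\frac12-o(1)\Bigr)\sqrt G\le r_{\rm IM}\le\frac{15G}{10\sqrt G-7}.
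$$

Sections 3.4 and 3.5 prove the asymptotic formulas of Theorem 1. Appendix A proves Theorem 2, and Appendix B evaluates the constants for square groups.

### 3.4. The logarithmic lower bound

The denominator of Eq. (9) comes mainly from frequencies of order $1/R$ or less. Multiplying a frequency by an integer $n$ increases $a$ by at most a factor $n^2$, and in two dimensions it multiplies areas by exactly $n^2$. The next lemma uses this to show that the weight of the low frequencies reappears in the numerator at essentially every scale between $1/R$ and 1.

**Lemma 2.** *Let $j\in\{1,2\}$ and $\lambda=\ln R$, with $R$ large. For every nonzero $u\in jR\mathcal B\cap\mathbb Z^2$ and every monotone rule,*

$$
\int_{\mathbb T}\frac{f_um^2}a\le\left(\frac{\Phi_j}\lambda+O\Bigl(\frac{\ln\lambda}{\lambda^2}\Bigr)\right)\int_{\mathbb T}\frac{f_u}a . \tag{11}
$$

*The error term is uniform in $u$ and in the rule.*

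*Proof.* Put $b=u/R$, $I=\int_{\mathbb T}f_u/a$ and $D=\{|\theta|\le\lambda/R\}$. For an integer $n\geq1$, the inequality $1-\cos nx\le n^2(1-\cos x)$ gives $a(n\theta)\le n^2a(\theta)$. If $n\le R/\lambda$, then $nD\subset\mathbb T$. Hence, for every bounded measurable $g\ge0$ that vanishes outside $D$,

$$
\int_D\frac{f_u(n\theta)g(\theta)}{a(\theta)}\,d\theta
\le n^2\int_D\frac{f_u(n\theta)g(\theta)}{a(n\theta)}\,d\theta
=\int_{\mathbb T}\frac{f_u(\theta)g(\theta/n)}{a(\theta)}\,d\theta. \tag{12}
$$

*Step 1: high frequencies.* The first and third estimates in Eq. (5) give, uniformly on $\mathbb T$,

$$
m(\theta)^2\le\mu(R\theta)^2\mathbf 1_D(\theta)+O(\lambda^{-2}).
$$

*Step 2: frequencies at which $f_u$ is small.* Let $D_0$ be the set of $\theta\in D$ for which $u\cdot\theta$ is within $1/\lambda$ of $2\pi\mathbb Z$, and take $n=\lfloor\lambda\rfloor$. Since $x^2/4\le1-\cos x\le x^2/2$ for $|x|\le1$, we have $f_u(n\theta)\ge n^2f_u(\theta)/2$ on $D_0$. Equation (12) with $g=\mathbf 1_{D_0}$ gives $\int_{D_0}f_u/a\le2I/n^2$.

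Set $H(\xi)=(1-\cos(b\cdot\xi))\mu(\xi)^2$. Since $|\mu|\le1$, the first two steps show that

$$
\int_{\mathbb T}\frac{f_um^2}a\le\int_{D\setminus D_0}\frac{H(R\theta)}{a(\theta)}\,d\theta+O(\lambda^{-2})\,I. \tag{13}
$$

*Step 3: summation over dilations.* In this step, sums run over the integers $\lambda^2\le n\le R/\lambda$. For $\theta\in D\setminus D_0$, summation by parts gives

$$
\Bigl|\sum_n\frac{\cos(n\,u\cdot\theta)}n\Bigr|\le\frac1{\lambda^2|\sin(u\cdot\theta/2)|}\le\frac\pi\lambda .
$$

Consequently,

$$
\sum_n\frac{f_u(n\theta)}n\ge\lambda-3\ln\lambda-O(1)\qquad(\theta\in D\setminus D_0). \tag{14}
$$

Now take $g(\theta)=H(R\theta)\mathbf 1_D(\theta)$. Fix $\theta\ne0$ and write $\xi=R\theta$. If $g(\theta/n)\ne0$, then $|\xi|/n\le\lambda$, so $|\xi/n-\xi/x|\le\lambda/(n-1)$ for $x\in[n-1,n]$. The function $H$ is nonnegative, and its gradient is bounded by $C$. Therefore

$$
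\frac{g(\theta/n)}n\le\int_{n-1}^nH(\xi/x)\,\frac{dx}x+O\Bigl(\frac\lambda{n^2}\Bigr),
$$

and this also holds when $g(\theta/n)=0$. Summing and substituting $s=1/x$, we obtain

$$
\sum_n\frac{g(\theta/n)}n\le\Phi(b,\xi)+O(1/\lambda)\le\Phi_j+O(1/\lambda). \tag{15}
$$

Multiply Eq. (12) by $1/n$ and sum. Using Eq. (14) on the left and Eq. (15) on the right gives

$$
\bigl(\lambda-3\ln\lambda-O(1)\bigr)\int_{D\setminus D_0}\frac{H(R\theta)}{a(\theta)}\,d\theta\le\bigl(\Phi_j+O(1/\lambda)\bigr)I .
$$

Together with Eq. (13), this proves Eq. (11). ∎

For any monotone rule, $\psi$ is a nonnegative combination of functions $f_u$ with $u\in\Omega-\Omega\subset2R\mathcal B$. For pairwise comparison, Eq. (6) becomes

$$
a=\frac1k\sum_{v\ne0}q_vf_v,\qquad
\psi=\frac2k\sum_{v\ne0}q_v(1-q_v)f_v,\qquad
q_v=\frac1{1+\mathrm e^{\tau_v}}, \tag{16}
$$

so only vectors in $R\mathcal B$ occur. Sum Eq. (11) with the corresponding coefficients and use $\ln G=2\ln R+O(1)$. This yields

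$$
r_{\rm PC}\ge\frac{\ln G}{2\Phi_1}-O(\ln\ln G),\qquad
r_{\rm mon}\ge\frac{\ln G}{2\Phi_2}-O(\ln\ln G). \tag{17}
$$

### 3.5. Rules that attain the bound

In the constructions, agents copy a few close neighbors almost regardless of payoff and occasionally compare payoffs over a long distance. Fix a finite set $S=-S\subset\mathbb Z^2\setminus\{0\}$ containing $e_1$ and $e_2$, and put

$$
a_S=\sum_{v\in S}f_v,\qquad Q(\xi)=\frac12\sum_{v\in S}(v\cdot\xi)^2 .
$$

In this subsection, constants may also depend on $S$ and $b$.

**Lemma 3.** *Let $u\in\mathbb Z^2$ depend on $R$ so that $u/R\to b\ne0$. Then*

$$
\int_{\mathbb T}\frac{f_u}{a_S}=\ln R\int_{|\nu|=1}\frac{d\nu}{Q(\nu)}+O(1),\qquad
\int_{\mathbb T}\frac{f_um^2}{a_S}\longrightarrow\int_{|\nu|=1}\frac{\Phi(b,\nu)}{Q(\nu)}\,d\nu .
$$

*Proof.* On $\mathbb T$, both $a_S$ and $Q$ are at least a positive multiple of $|\theta|^2$, and they differ by $O(|\theta|^4)$. Thus $1/a_S-1/Q$ is bounded. At the cost of $O(1)$, we may replace $a_S$ by $Q$ and $\mathbb T$ by the unit disc in the first integral. In polar coordinates, the radial integral is

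$$
\int_0^1\bigl(1-\cos(s\,u\cdot\nu)\bigr)\frac{ds}s=\ln(1+|u\cdot\nu|)+O(1).
$$

The difference $\ln(1+|u\cdot\nu|)-\ln R$ lies between $\ln|u\cdot\nu/R|$ and a constant. Its absolute value therefore has a bounded integral over the circle, which proves the first formula.

In the second integral, substitute $\xi=R\theta$. By Eq. (5), the new integrand is $O(\min\{1,|\xi|^{-4}\})$ and converges to $(1-\cos(b\cdot\xi))\mu(\xi)^2/Q(\xi)$. Dominated convergence and polar coordinates complete the proof. ∎

Let $(b,\nu_*)$ attain $\Phi_j$ in Eq. (10). Choose $S=\{\pm e_1,\pm e_2,\pm w\}$ for a long integer vector $w$, so that $Q(\nu)=1+(w\cdot\nu)^2$ on the unit circle. The measure $d\nu/Q(\nu)$ has total mass $2\pi/\sqrt{1+|w|^2}$. Its mass outside any fixed angular neighborhood of the two directions perpendicular to $w$ is at most a constant times $|w|^{-2}$, with the constant independent of $w$.

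Taking $w$ long enough and nearly perpendicular to $\nu_*$ thus makes the average of $\Phi(b,\cdot)$ under this measure arbitrarily close to $\Phi_j$. By Lemma 3, for each $\gamma>0$ there is a fixed $S$ such that

$$
\frac{\langle f_u/a_S\rangle}{\langle f_um^2/a_S\rangle}\le(1+\gamma)\frac{\ln G}{2\Phi_j} \tag{18}
$$

for all large $R$, whenever $u/R\to b$. It remains to find rules for which $\omega$ is asymptotically proportional to $f_u/a_S$.

*Pairwise comparison.* Take $j=1$ and $u\in\Omega$ with $u/R\to b$. For large $R$, we have $S\subset\Omega$ and $u\notin S$. Define

$$
\tau_v=\begin{cases}-2T,&v\in S,\\ T,&v=\pm u,\\ 2T,&\text{for all other }v\ne0,\end{cases} \tag{19}
$$

and put $\varepsilon=\mathrm e^{-T}$. Since $\sum_{v\in\Omega}f_v=O(R^4|\theta|^2)$, Eq. (16) gives

$$
ka=a_S+O(\varepsilon R^4|\theta|^2),\qquad
\frac{k\psi}{4\varepsilon}=f_u+O(\varepsilon R^4|\theta|^2). \tag{20}
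$$

With $T=3\ln G$, we have $\varepsilon R^4\to0$. Hence $\omega/(4\varepsilon)=(1+o(1))f_u/a_S+o(1)$ uniformly. By Lemma 3, $r^\star$ is asymptotic to the left side of Eq. (18).

*General monotone rules.* Take $j=2$ and $h\in\Omega$ with $2h/R\to b$, and put $\varepsilon=G^{-3}$. With probability $1-\varepsilon$, agent $i$ copies a uniformly chosen member of $i+S$. Otherwise, it chooses between $i+h$ and $i-h$ in proportion to $\exp(\delta\pi_{i\pm h})$. This rule is monotone, with

$$
a=\frac{1-\varepsilon}{|S|}a_S+\varepsilon f_h=\frac{1+o(1)}{|S|}a_S,\qquad \psi=\frac\varepsilon2f_{2h}.
$$

Its threshold is asymptotic to the left side of Eq. (18) with $u=2h$.

Since $\gamma$ is arbitrary, these two constructions and Eq. (17) prove the asymptotic formulas of Theorem 1, including the statement about restricted profiles. ∎

### 3.6. Discussion

#### 3.6.1. Pairwise comparison needs negative inertia

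For a uniform profile, Eq. (16) makes $\omega$ constant, so $r^\star=G$, as found in Ref. [8]. More generally, suppose that $\tau_v\ge-T$ for all $v\neq0$. Then $2/(1+\mathrm e^T)\le\omega\le2$, and Eq. (9) gives

$$
r^\star\ge\frac G{1+\mathrm e^T}.
$$

Nonnegative inertia therefore cannot take the threshold below $G/2$. A threshold $O(\ln G)$ requires some $\tau_v\le-\ln G+\ln\ln G+O(1)$. The inertia values in Eq. (19) thus have the smallest possible order of magnitude.

#### 3.6.2. Imitation needs a preferred direction

For rule (3), $J_{vu}=-p_up_v$ when $u\ne v$. With $z(\theta)=\sum_vp_v\mathrm e^{\mathrm iv\cdot\theta}$, we obtain

$$
\psi=1-|z|^2,\qquad a=1-\operatorname{Re}z,\qquad \frac{1-|z|^2}2\le\omega\le2. \tag{21}
$$

If $\tau_v=\tau_{-v}$, then $z$ is real and $\omega=1+z$. In that case $\langle\omega\rangle=1+p_0$ and $\langle\omega m^2\rangle\le2/G$, so $r^\star>G/2$. The gain in Theorem 2 is therefore available only to asymmetric profiles.

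## 4. Numerical values

Table 1 compares the constructions with uniform inertia for the two square groups studied in Ref. [8]. The entries are evaluations of exact limiting formulas.

For pairwise comparison, we use Eq. (19) with $S=\{\pm e_1,\pm e_2\}$ and $u=(R,R)$, and let $T\to\infty$. By Eq. (20), the threshold tends to

$$
\frac{G^2A(u)}{\sum_{v,v'\in\Omega}\bigl[A(u+v-v')-A(v-v')\bigr]},
$$

where $A(x)=4\langle f_x/a_S\rangle$ is the potential kernel of simple random walk [15]. For imitation, we use the upper bound of Theorem 2.

**Table 1.** Large-population thresholds. The last two rows are limits along particular families of profiles and are not claimed to be optimal at these group sizes.

| Rule | $G=9$ | $G=25$ |
|---|---|---|
| PC, any uniform inertia [8] | 9 | 25 |
| IM, infimum over uniform inertia [8] | 5.79 | 16.03 |
| IM, profiles of Appendix A | 5.87 | 8.72 |
| PC, profiles (19) | 6.25 | 7.02 |

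At $G=9$, these profiles do not improve on death-birth updating. At $G=25$, the pairwise comparison profiles already more than halve the best threshold available with uniform inertia.

## 5. Conclusion

The linear growth of the critical synergy factor in Ref. [8] depends on the agents treating all neighbors alike. With the same lattice and game, and with identical agents, neighbor-dependent inertia lowers the optimal weak-selection threshold to order $\sqrt G$ under imitation and to order $\ln G$ under pairwise comparison. Pairwise comparison, on which uniform inertia has no effect, then comes within a constant factor of the best monotone rule.

These results take $\delta\to0$, then $N\to\infty$ with the rule fixed, and then $G\to\infty$. They concern the sign of the effect of selection. Its size is small in our constructions because payoff comparisons are rare. The lower bounds do not cover rules that are tuned to $N$, vary between agents, use memory, or depend on strategies other than through payoffs. They also do not cover rules that violate condition 2, as group-biased imitation may. For imitation we have determined the order of the optimum but not its constant, which for square groups lies between $1/2$ and $3/2$.

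## Appendix A. Imitation updating

We prove Theorem 2. Every positive probability vector $p$ on $\Omega$ arises from a profile, namely $\tau_v=\ln(p_0/p_v)$. Let $v$ maximize $p_v$, and write

$$
p_v=1-\varepsilon,\qquad \chi=\sum_{u\ne v}p_uf_{u-v}.
$$

Since $\chi=1-\operatorname{Re}(z\mathrm e^{-\mathrm iv\cdot\theta})\ge1-|z|$, Eq. (21) gives $\psi\le2\chi$. Keeping only the pairs that contain $v$ in Eq. (6) gives $\psi\ge2(1-\varepsilon)\chi$. The addition formula for the cosine gives

$$
a=f_v+\chi-f_v\chi+\sin(v\cdot\theta)\sum_{u\ne v}p_u\sin((u-v)\cdot\theta).
$$

Here $\chi\le2\varepsilon$. By the Cauchy–Schwarz inequality, the last term has modulus at most $\sqrt{2f_v}\sqrt{2\varepsilon\chi}\le\sqrt\varepsilon\,(f_v+\chi)$. Thus, for small $\varepsilon$ and with an absolute implied constant,

$$
\omega=\bigl(2+O(\sqrt\varepsilon)\bigr)\frac\chi{f_v+\chi}. \tag{A.1}
$$

*Lower bound.* Let $\ell$ be the largest number of collinear points of $\Omega$. It is of order $R$, and it equals $\sqrt G$ for square groups. We show that, uniformly over profiles,

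$$
r^\star\ge\Bigl(\frac12-o(1)\Bigr)\frac G\ell . \tag{A.2}
$$

We have $\langle|z|^2\rangle=\sum_up_u^2\le1-\varepsilon$, so Eqs. (9) and (21) give $r^\star\ge\varepsilon G/4$. This proves Eq. (A.2) when $\varepsilon\ge2/\ell$.

Suppose that $\varepsilon<2/\ell$, so the error in Eq. (A.1) tends to zero. Choose a basis $w,w'$ of $\mathbb Z^2$ with $v\in\mathbb Zw$. For uniform $\theta$, the angles $\varphi=w\cdot\theta$ and $\varphi'=w'\cdot\theta$ are independent and uniform modulo $2\pi$. Let a bar denote the average over $\varphi'$.

The function $f_v$ depends only on $\varphi$. Each $f_{u-v}$ either depends only on $\varphi$, or has average 1 and maximum 2 in $\varphi'$. Hence $\chi\le2\bar\chi$, and almost everywhere

$$
\frac\chi{f_v+2\bar\chi}\le\frac\chi{f_v+\chi}\le2\Gamma,\qquad\text{where }\ \Gamma=\frac{\bar\chi}{f_v+2\bar\chi}.
$$

In the sum $m^2=G^{-2}\sum_{u,u'\in\Omega}\mathrm e^{\mathrm i(u-u')\cdot\theta}$, only pairs with $u-u'\in\mathbb Zw$ survive averaging over $\varphi'$. There are at most $G\ell$ such pairs, so $\overline{m^2}\le\ell/G$. Since $\Gamma$ depends only on $\varphi$,

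$$
\Bigl\langle\frac\chi{f_v+\chi}\Bigr\rangle\ge\langle\Gamma\rangle,\qquad
\Bigl\langle\frac{\chi\, m^2}{f_v+\chi}\Bigr\rangle\le\frac{2\ell}G\langle\Gamma\rangle .
$$

With Eq. (A.1), this proves Eq. (A.2).

*Upper bound.* Take $p_{e_1}=1-\varepsilon$ and $p_u=\varepsilon\sigma_u$ for $u\ne e_1$, where $\sigma$ is a positive probability vector on $\Omega\setminus\{e_1\}$. Then $\chi=\varepsilon\beta$, where $\beta=\sum_u\sigma_uf_{u-e_1}\le2$.

Keep $R$ and $\sigma$ fixed, substitute $\theta_1=\sqrt\varepsilon\,\zeta$, and let $\varepsilon\to0$. The fraction in Eq. (A.1) is bounded by $1/(1+\zeta^2/\pi^2)$. For $\zeta\neq0$ it converges to $\beta_0/(\zeta^2/2+\beta_0)$, where $\beta_0=\beta(0,\theta_2)$. The integral of this limit over $\zeta$ is $\pi\sqrt{2\beta_0}$. By dominated convergence,

$$
\frac1{r^\star}\longrightarrow\frac{\int_{-\pi}^\pi\sqrt{\beta(0,x)}\;m(0,x)^2\,dx}{\int_{-\pi}^\pi\sqrt{\beta(0,x)}\,dx}. \tag{A.3}
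$$

Let $M$ be the largest second coordinate in $\Omega$, and let $\sigma$ concentrate on a point with that coordinate. Then $\sqrt{\beta(0,x)}$ converges uniformly to a multiple of

$$
\frac\pi2\Bigl|\sin\frac{Mx}2\Bigr|=1-2\sum_{n\ge1}\frac{\cos(nMx)}{4n^2-1}.
$$

Write $m(0,x)^2=\sum_n\kappa_n\mathrm e^{\mathrm inx}$. Here $\kappa_n$ is the probability that $u_2-u_2'=n$ for independent uniform $u,u'\in\Omega$. It vanishes for $|n|>2M$, so the right side of Eq. (A.3) tends to

$$
\kappa_0-\frac23\kappa_M-\frac2{15}\kappa_{2M}. \tag{A.4}
$$

The Cauchy–Schwarz inequality gives $\kappa_n\le\kappa_0$ and $\kappa_0\ge1/(2M+1)$. Therefore $r_{\rm IM}\le5(2M+1)=O(\sqrt G)$.

For square groups, $M=R$ and $\kappa_n=(2R+1-|n|)/G$ for $|n|\le2R$. Expression (A.4) then equals $(20R+3)/(15G)=(10\sqrt G-7)/(15G)$. ∎

## Appendix B. The constants for square groups

Let $\mathcal B=[-1,1]^2$. By symmetry and scale invariance, it suffices to consider $\nu=(\alpha,1-\alpha)$ with $0\le\alpha\le1/2$. As $b$ ranges over $j\mathcal B$, the number $t=|b\cdot\nu|$ ranges over $[0,j]$.

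Let $U,U_1,U_2$ be independent and uniform on $[-1,1]$, and put $X_\alpha=\alpha U_1+(1-\alpha)U_2$. Let $Z$ be the sum of two independent copies of $X_\alpha$. Then $\mu(s\nu)^2=\mathbb E\cos(sZ)$, and Frullani's cosine integral gives

$$
\Phi(b,\nu)=\mathbb E\,h_t(Z)=\mathbb E\ln|t+Z|-\mathbb E\ln|Z|,\qquad
h_t(x)=\frac12\ln\Bigl|1-\frac{t^2}{x^2}\Bigr|. \tag{B.1}
$$

The expectation and the integral can be exchanged because $Z$ has a bounded density with compact support, while the truncated integrals are dominated by a constant plus the absolute values of $\ln|Z|$ and $\ln|Z\pm t|$.

*The best $t$.* The density of $Z$ is symmetric and unimodal, so its law is a mixture of laws of $cU$ with $c>0$. For $t>0$ with $t\neq c$,

$$
\frac d{dt}\mathbb E\ln|t+cU|=\frac1{2c}\ln\frac{t+c}{|t-c|}\ge0 .
$$

We may therefore take $t=j$.

*The best direction.* Fix $0<c\le1$. The function $x\mapsto\mathbb E\,h_j(x+cU)$ is even and absolutely continuous, with derivative $[h_j(x+c)-h_j(x-c)]/(2c)$ almost everywhere. For $0<x\le1$ with $x\ne c$, put $P_\pm=j^2/(x\pm c)^2$. Then $P_-\ge P_+$ and $P_-P_+=j^4/(x^2-c^2)^2\ge1$, so

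$$
(1-P_-)^2-(1-P_+)^2=(P_--P_+)(P_-+P_+-2)\ge0 .
$$

Hence the function is nonincreasing on $[0,1]$.

A comparison of densities shows that $X_\alpha$ has the law of $cU$, where $c\geq0$ is independent of $U$ and $c^2$ is uniform on $[(1-2\alpha)^2,1]$. This has two consequences. First, $x\mapsto\mathbb E\,h_j(x+X_\alpha)$ is even and nonincreasing on $[0,1]$ for every $\alpha$. Second, $|X_\alpha|$ is stochastically smallest at $\alpha=1/2$, which is a special case of Proschan's peakedness theorem [16]. Replacing the two summands of $Z$ by copies of $X_{1/2}$, one at a time, therefore cannot decrease Eq. (B.1). The maximum is attained at $\alpha=1/2$.

*Evaluation.* Now $Z$ is a sum of four independent uniform variables on $[-\frac12,\frac12]$. The function $\phi(x)=x^4\ln|x|/24$ has fourth derivative $\ln|x|+25/12$, so

$$
\mathbb E\ln|t+Z|+\frac{25}{12}=\phi(t+2)-4\phi(t+1)+6\phi(t)-4\phi(t-1)+\phi(t-2).
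$$

At $t=0,1,2$, the right side equals

$$
\frac{32\ln2}{24},\qquad\frac{81\ln3-64\ln2}{24},\qquad\frac{608\ln2-324\ln3}{24},
$$

respectively. Equation (B.1) gives

$$
\Phi_1=\frac{27}8\ln3-4\ln2,\qquad\Phi_2=24\ln2-\frac{27}2\ln3,
$$

which completes the proof of Theorem 1. ∎
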